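# The Number of Repetitions Needed by Deterministic Detectors for Additive Noise Channels with Mean-Variance Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a Gaussian channel, a single observation identifies a binary symbol better than guessing, however weak the signal is. We ask how many observations this takes over the channel of Lang, Yan and Ma, whose noise is the sum of a maximally distributed and a G-normally distributed random variable. We consider two equally likely symbols, known uncertainty intervals with $0<\underline\sigma<\overline\sigma$, and the maximum error probability. Let $2d>0$ be the symbol distance minus the length of the mean interval. We prove that, as $d/\overline\sigma\to0$ with $\overline\sigma/\underline\sigma$ fixed, the least number of repetitions with which a deterministic detector beats guessing is asymptotic to
$$N=8(\overline\sigma/\underline\sigma)^2\ln^2(\overline\sigma/d).$$
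The midpoint threshold applied to the average needs order $(\overline\sigma/d)^2$ repetitions, while a randomized detector needs one. More generally, the best deterministic detector with $n$ repetitions has the error probability of $(n-N+o(n))^+$ repetitions over the Gaussian channel of variance $\overline\sigma^2$, uniformly in $0<d\le\overline\sigma$. We also show that the least bias of a bit computed from $n$ IID G-normal variables is $\exp\{-(1+o(1))(\underline\sigma/\overline\sigma)\sqrt{n/8}\}$.

## I. Introduction

Repetition is the simplest protection against additive noise. When the noise is white and Gaussian, the optimal receiver compares the average of its outputs with a threshold. Randomized decisions bring no gain, and the error probability is below $1/2$ at every positive signal-to-noise ratio (SNR).

Nonlinear expectation theory [2] describes noise whose distribution is itself uncertain. In this framework, Lang, Yan and Ma [1] introduced the *additive distributionally uncertain noise (ADUN) channel*
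$$Y_j=X+M_j+\delta_j .\tag{1}$$
Here $M_j$ is maximally distributed on $[\underline\mu,\overline\mu]$, $\delta_j$ has the G-normal distribution $N(0,[\underline\sigma^2,\overline\sigma^2])$, and the noise is independent and identically distributed (IID) under a sublinear expectation. They computed the error probabilities of threshold detectors for one observation of $X\in\{x_A,x_B\}$. They also suggested repeated transmission for the case of limited power, without analyzing it.

Their formula has a notable consequence: at low SNR, the maximum error probability of the midpoint threshold exceeds $1/2$. This leads to our question. *How many repetitions does a deterministic receiver need before it can beat guessing, and how well does it perform afterwards?*

Several lines of work are related. Peng and Zhou [4] computed G-normal tail probabilities, and Li, Yang and Yao [5] used them to calibrate a test based on the sample mean. Fu and Lang [6] studied energy detection under sublinear expectation. Neyman–Pearson lemmas for sublinear expectations [7] allow randomized tests. Error exponents against adaptive adversaries [8] concern fixed hypotheses and do not resolve the low-SNR regime. We borrow the term *SNR wall* from Tandra and Sahai [9], although the wall found here recedes as the sample size grows.

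The closest earlier work concerns the extraction of a fair bit from Santha–Vazirani sources [10] and their generalizations [11]. For finitely many distributions on a finite alphabet, Beigi, Bogdanov, Etesami and Guo [12] proved that the best bias from $n$ samples is bounded away from zero, polynomially small, or at most exponentially small. They noted that this excludes the rate $2^{-\sqrt n}$. We show that G-normal noise has a rate of exactly this type, and that this rate governs the detection problem.

Assume equally likely symbols and a fixed ratio $\rho=\overline\sigma/\underline\sigma\in(1,\infty)$, and put
$$d=\frac{x_A-x_B-(\overline\mu-\underline\mu)}2>0,\qquad L=\Big(\ln\frac{\overline\sigma}{d}\Big)^+,\qquad N=8\rho^2L^2.\tag{2}$$
Performance is measured by the maximum error probability. Our contributions are the following.

- For every $n$, deterministic detectors have a positive SNR wall, below which none of them beats guessing (Theorem 1).
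- The least error probability of a deterministic detector is $Q\big(d\sqrt{(n-N+o(n))^+}/\overline\sigma\big)$ as $n\to\infty$, uniformly in $d$ (Theorem 2). Explicit detectors attain this expression.
- Randomized detectors have no wall. At low SNR, order $L$ repetitions are necessary and sufficient for them to obtain a fixed fraction of the Gaussian advantage over guessing (Theorem 3).
- We find the exact exponent of the optimal bias of a bit extracted from G-normal noise (Theorem 4).

Section II collects the facts we use, and Section III describes the model. Section IV treats deterministic detectors. Section V treats randomized detectors and extraction. Section VI gives a numerical comparison, and Section VII concludes.

## II. Preliminaries

### A. The G-normal distribution

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $Q=1-\Phi$, and $p_t$ for the density of $\mathcal N(0,t^2)$. Put $\chi(x)=\max\{-1,\min\{x,1\}\}$. Let $C_{l,lip}$ be the space of locally Lipschitz functions whose Lipschitz constants grow at most polynomially.

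If $\delta$ is G-normal under $\mathbb E$ and $\varphi\in C_{l,lip}$, then $u(t,x)=\mathbb E[\varphi(x+\sqrt t\,\delta)]$ is the viscosity solution of
$$u_t=G(u_{xx}),\qquad u(0,\cdot)=\varphi,\qquad G(z)=\tfrac12\max_{\underline\sigma^2\le v\le\overline\sigma^2}vz .$$
We use two standard facts from [2, Chapter 2 and Appendix C].

1. $\mathbb E[\varphi(\delta)]$ equals $\int\varphi p_{\overline\sigma}$ for convex $\varphi$ and $\int\varphi p_{\underline\sigma}$ for concave $\varphi$.
2. If $\underline\sigma>0$ and $\varphi$ is bounded and Lipschitz, then $u$ is bounded and continuous. It is $C^{1,2}$ with bounded derivatives on $[t_0,1]\times\mathbb R$ for each $t_0>0$.

**Definition 1.** $\mathcal G$ is the set of probability laws $P$ on $\mathbb R$ such that $\int\varphi\,dP\le\mathbb E[\varphi(\delta)]$ for all $\varphi\in C_{l,lip}$.

This is the weakly closed convex family that represents the G-normal distribution; see [3]. By truncation, it suffices to test bounded Lipschitz functions. The family is invariant under reflection and contains $p_t$ for $\underline\sigma\le t\le\overline\sigma$. By the first fact and monotone approximation, a variable $\xi$ with law in $\mathcal G$ satisfies
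$$\begin{gathered}E\xi=0,\qquad \underline\sigma^2\le E\xi^2\le\overline\sigma^2,\qquad E\xi^4\le3\overline\sigma^4,\\ Ee^{\lambda\xi}\le e^{\lambda^2\overline\sigma^2/2},\qquad E(|\xi|-a)^+\le\overline\sigma e^{-a^2/(2\overline\sigma^2)}\quad(a\ge0).\end{gathered}\tag{3}$$

### B. Detection by averaging

For $n$ repetitions of $\pm d$ in white Gaussian noise of variance $\overline\sigma^2$, the optimal error probability is $Q(d\sqrt n/\overline\sigma)$.

For the ADUN channel, the average of $\delta_1,\dots,\delta_n$ is G-normal with both variances divided by $n$. Suppose that the average output is compared with the midpoint $y_0=(x_A+x_B+\overline\mu+\underline\mu)/2$. By the formula in [1, Theorem 4], the maximum error probability is
$$\frac{2\overline\sigma}{\overline\sigma+\underline\sigma}\,Q\Big(\frac{d\sqrt n}{\overline\sigma}\Big).\tag{4}$$
This is below $1/2$ exactly when
$$n>\Big(\frac{\overline\sigma}{d}\Big)^2\Big[Q^{-1}\Big(\frac{\overline\sigma+\underline\sigma}{4\overline\sigma}\Big)\Big]^2.\tag{5}$$

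**Remark 1.** A threshold tending to infinity has error probability tending to $1/2$. The optimality of the midpoint stated in [1, Theorem 4] therefore needs a lower bound on $d$. We use (4) and (5) only for comparison.

## III. Repeated Transmission over the ADUN Channel

Independence under a sublinear expectation is an iterated supremum. The law of each noise term may thus depend on the input and on the earlier noise. In classical terms, the model is the following.

**Definition 2.** A sequence $(\delta_j)$ adapted to a filtration $(\mathcal F_j)$ is *admissible* if the conditional law of each $\delta_j$ given $\mathcal F_{j-1}$ belongs to $\mathcal G$. A *scenario* for a given input consists of an admissible sequence and $\mathcal F_{j-1}$-measurable variables $M_j\in[\underline\mu,\overline\mu]$. Its output $Y=(Y_1,\dots,Y_n)$ is given by (1).

**Definition 3.** A *detector* is a Borel function $F:\mathbb R^n\to[0,1]$ giving the probability of choosing $x_A$. It may depend on the channel parameters. It is *deterministic* if it takes only the values $0$ and $1$. Its maximum error probability is
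$$\overline{P_e}(F)=\tfrac12\sup_{A}E[1-F(Y)]+\tfrac12\sup_BE[F(Y)],$$
where the suprema run over the scenarios for $x_A$ and for $x_B$. We denote its infimum over deterministic detectors by $P_n^*$, and its infimum over all detectors by $P_n^{\rm r}$.

For $n=1$, this is the maximum error probability of [1]. We do not study the minimum error probability that is also considered there.

**Remark 2.** If $x_A>x_B$ but the quantity $d$ in (2) is nonpositive, both inputs can produce the same output law. Then $P_n^*=P_n^{\rm r}=1/2$ for every $n$, so repetition cannot compensate for overlapping mean intervals.

In all proofs we subtract $y_0$ from the outputs and rescale so that $\underline\sigma=1$ and $\overline\sigma=\rho$. Then
$$Y_j\ge d+\delta_j\ \text{ under }x_A,\qquad Y_j\le-d+\delta_j\ \text{ under }x_B,\tag{6}$$
and equality is permitted in both cases. Gaussian scenarios and constant detectors give
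$$Q(d\sqrt n/\overline\sigma)\le P_n^{\rm r}\le P_n^*\le\tfrac12.\tag{7}$$
Constants $C$, and those in $O(\cdot)$, depend only on $\rho$ and on auxiliary parameters that have been fixed.

## IV. Deterministic Detection

### A. The SNR wall

The argument has three steps. A function whose expectation is almost constant on $\mathcal G$ must be almost affine on a long interval. If it takes values in $[0,1]$, its slope must then be small. The conditional probability of a decision therefore moves slowly, and it needs many observations to reach $\{0,1\}$.

Fix $\beta>1/(8\rho^2)$. Choose $1<s<\sigma<\rho$ and positive $\omega,\kappa,\kappa',\Lambda$ such that
$$\kappa'>\kappa>\frac1{2\sigma^2},\qquad \Lambda>\frac{(1+4\omega^2)s^2}{8},\qquad 2\Lambda\kappa'<\beta.\tag{8}$$
This is possible with $s$ near $1$, $\sigma$ near $\rho$, and $\omega$ small.

We first show that $\mathcal G$ contains many perturbations of $p_\sigma$. The proof uses the local volatility idea of Dupire [13].

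**Lemma 1.** There are $c_0>0$ and $d_0\in(0,1/20]$, with $1<s-d_0$ and $\sigma+d_0<\rho$, for which the following holds. Let $a\ge1$ and $|t-\sigma|\le d_0$. Let $g$ be a Borel function vanishing outside $[-a-1,a+1]$, with
$$\int g=\int xg(x)\,dx=0,\qquad |g|\le c_0e^{-\kappa a^2}.\tag{9}$$
Then $|g|\le p_t/2$ and $p_t+g\in\mathcal G$.

**Proof.** Choose $\tau\in(0,1)$ and a small $d_0$ such that $\kappa>1/(2\tau(\sigma-d_0)^2)$. Put $h(x)=\int_{-\infty}^x(x-y)g(y)\,dy$. By (9), $h$ vanishes outside $[-a-1,a+1]$. Also $h''=g$ almost everywhere and $|h|\le2(a+1)^2\|g\|_\infty$. For $0<r\le1$, define
$$q_r=p_{t\sqrt r}+\frac{(r-\tau)^+}{1-\tau}\,g,\qquad w_r=t^2p_{t\sqrt r}+\frac{2I_{\{r>\tau\}}}{1-\tau}\,h .$$
Then $\partial_rq_r=\frac12w_r''$ for $r\ne\tau$.

For $r\ge\tau$ and $|x|\le a+1$, we have
$$p_{t\sqrt r}(x)\ge(2\pi\rho^2)^{-1/2}\exp\Big\{-\frac{(a+1)^2}{2\tau(\sigma-d_0)^2}\Big\}.$$
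Hence $|g|+|h|\le Cc_0\,p_{t\sqrt r}$ for $r\ge\tau$, uniformly in $a$. Since $t$ stays away from $1$ and $\rho$, a small $c_0$ gives $|g|\le p_t/2$ and $0<q_r\le w_r\le\rho^2q_r$ for all $r$.

Let $u$ solve the G-heat equation with bounded Lipschitz initial value $\varphi$. Integration by parts gives, for $r\in(0,1)\setminus\{\tau\}$,
$$\frac{d}{dr}\int u(1-r,x)q_r(x)\,dx=\int\Big(\tfrac12u_{xx}w_r-G(u_{xx})q_r\Big)dx\le0.$$
Letting $r$ tend to $0$ and to $1$ yields $\int\varphi q_1\le u(1,0)=\mathbb E[\varphi(\delta)]$. ∎

Call a density *simple* if it is $p_s$, or if it is $p_\sigma+g$ where, for some $a\ge1$, $g$ satisfies (9) and vanishes outside $[-a,a]$. Call a law on $\mathbb R^l$ *simple* if its successive conditional densities are simple and depend on the past in a Borel way. Either input can almost reproduce such a law.

**Lemma 2.** Let $P$ be a simple law on $\mathbb R^l$, and let $d\le d_0$. For each of the two inputs, there are scenarios whose output laws $P^-$ and $P^+$ satisfy
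$$P^-\le e^{5ld}P,\qquad P^+\ge e^{-5ld}P.$$

**Proof.** Let $z=d$ for $x_A$ and $z=-d$ for $x_B$, and take $Y_j=z+\delta_j$. For $t'\ge1$ and $t=t'+d$, completing the square gives
$$\frac{p_{t'}(y\pm d)}{p_t(y)}\le\frac t{t'}\exp\Big\{\frac{d^2}{2(t^2-t'^2)}\Big\}\le e^{2d}.$$
Suppose that the conditional density of $P$ at the past outputs is $q=p_t+g$, where $t\in\{s,\sigma\}$ and $g=0$ if $t=s$. Give $\delta_j$ the density $q^\pm(x)=p_{t\pm d}(x)+g(x+z)$. It belongs to $\mathcal G$, because it is either Gaussian or covered by Lemma 1. Since $p_t\le2q$ and $d\le1/20$,
$$q^-(y-z)\le(2e^{2d}-1)q(y)\le e^{5d}q(y),\qquad q^+(y-z)\ge(2e^{-2d}-1)q(y)\ge e^{-5d}q(y).$$
Multiply these bounds over the $l$ coordinates. ∎

We next construct a function that measures the distance of a probability from $\{0,1\}$. The number $1/4$ below is the constant in Hardy's inequality.

**Lemma 3.** There is a function $\psi$ on $[0,1]$ with Lipschitz derivative such that $\psi(v)=\psi(1-v)$, $\psi(0)=0$, and
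$$\psi(v)\ge2\min\{v,1-v\},\qquad \min\{v,1-v\}^2\,\psi''(v)\ge-(\tfrac14+\omega^2)\psi(v)\ \text{ a.e.}\tag{10}$$

**Proof.** With $x=\ln(1/(2v))$, put
$$\psi_0(v)=e^{-x/2}\Big(\cos\omega x+\frac{\sin\omega x}{2\omega}\Big).$$
Then $v^2\psi_0''=-(\frac14+\omega^2)\psi_0$, $\psi_0(\frac12)=1$ and $\psi_0'(\frac12)=0$. Let $v_1$ be the largest zero of $\psi_0$ in $(0,\frac12)$. The function $v\psi_0'-\psi_0$ is positive at $v_1$ and negative at $\frac12$, so it vanishes at some $v_0\in(v_1,\frac12)$.

Let $\psi$ equal $v\psi_0'(v_0)$ on $[0,v_0]$ and $\psi_0$ on $[v_0,\frac12]$, and reflect it about $\frac12$. Its derivative is Lipschitz, and the second inequality in (10) holds on each piece. It is concave with $\psi(\frac12)=1$, which gives the first inequality. ∎

Let $f:\mathbb R\to[0,1]$ be Borel and let $a\ge1$. The orthogonal projection of $L^2[-a,a]$ onto the affine functions is
$$\Pi f(x)=\frac1{2a}\int_{-a}^af(y)\,dy+\frac{3x}{2a^3}\int_{-a}^ayf(y)\,dy .$$
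Its norm on bounded functions is at most $5/2$. Put
$$h=\operatorname{sgn}(f-\Pi f),\qquad g=\tfrac14c_0e^{-\kappa a^2}(h-\Pi h)\,I_{[-a,a]}.$$
Then $g$ satisfies (9). Since $\Pi$ is self-adjoint,
$$\int fg=\tfrac14c_0e^{-\kappa a^2}\int_{-a}^a|f-\Pi f|.\tag{11}$$
Let $\gamma_a(f)$ be the largest minus the smallest value of $\int fq$ over the three simple densities
$$q\in\{p_s,\ p_\sigma+g,\ p_\sigma-g\}.\tag{12}$$

**Lemma 4.** There are $a_0$ and $C$ such that, for all $a\ge a_0$ and all Borel $f:\mathbb R\to[0,1]$, with $m=\int fp_s$,
$$\int\psi(f)\,p_s\ge\Big(1-\frac{\Lambda}{a^2}\Big)\psi(m)-Ce^{\kappa a^2}\gamma_a(f).$$

**Proof.** Both sides are unchanged when $f$ is replaced by $1-f$. The case $m=0$ is trivial, so assume $0<m\le\frac12$. Put
$$b=\tfrac12(s^{-2}-\sigma^{-2}),\qquad \Delta=e^{\kappa a^2}\gamma_a(f)+e^{-ba^2}m .$$

*Step 1: $f$ is close to an affine function of small slope.* Write $\Pi f=\alpha_0+\alpha_1x$ and $r=\int_{-a}^a|f-\Pi f|$. By (11), $r\le C\Delta$. We have $p_s=(\sigma/s)e^{-bx^2}p_\sigma$ and $\int fp_\sigma\le m+\gamma_a(f)$. Therefore
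$$\int_{|x|>a}\big(f(x)+m(1+|x|)\big)p_s(x)\,dx\le C\Delta.\tag{13}$$
Integrating $f-\Pi f$ against $p_s$ over $[-a,a]$ now gives $|\alpha_0-m|\le C\Delta$.

The integrals of $f$ over $[a-1,a]$ and $[-a,-a+1]$ are nonnegative. This gives $|\alpha_1|(a-\frac12)\le\alpha_0+r$. Hence there is $\lambda$ with $|\lambda|\le(a-\frac12)^{-1}$ and $|\alpha_1-\lambda m|\le C\Delta$. Together with (13), we obtain
$$\int|f(x)-m(1+\lambda x)|\,p_s(x)\,dx\le C\Delta.\tag{14}$$

*Step 2: the affine case.* Extend $\psi$ by zero to a nonnegative Lipschitz function on $\mathbb R$. In this step, $o(1)$ refers to $a\to\infty$ and is uniform in $m$ and $\lambda$.

Let $|x|\le\sqrt a$, and let $v$ lie between $m$ and $m(1+\lambda x)$. Then $|v-m|\le2m/\sqrt a$. It follows that $\min\{v,1-v\}\ge(1-o(1))m$. Since $\psi(m)\ge2m$, also $\psi(v)\le(1+o(1))\psi(m)$. Taylor's formula and (10) give
$$\psi(m(1+\lambda x))\ge\psi(m)+\psi'(m)m\lambda x-\frac{1+4\omega^2+o(1)}{8a^2}\,x^2\psi(m).$$
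Integrate against $p_s$ over $|x|\le\sqrt a$. The linear term vanishes, and the omitted set has probability $o(a^{-2})$. Thus
$$\int\psi(m(1+\lambda x))\,p_s(x)\,dx\ge\Big(1-\frac{(1+4\omega^2)s^2+o(1)}{8a^2}\Big)\psi(m).$$
By (14), replacing $m(1+\lambda x)$ by $f(x)$ changes the integral by at most $C\Delta$. Finally, $e^{-ba^2}m=o(a^{-2})\psi(m)$, so (8) completes the proof. ∎

Iterating Lemma 4 bounds from below the uncertainty in the probability of any decision region.

**Lemma 5.** There is $R_*$ with the following property. Let $l\ge1$, let $D\subset\mathbb R^l$ be Borel, and let $m$ be its probability under $p_s^{\otimes l}$. Then there are simple laws $\underline P,\overline P$ with $\underline P(D)\le m\le\overline P(D)$ and
$$\overline P(D)-\underline P(D)\ge2e^{-R_*-\sqrt{\beta l}}\min\{m,1-m\}.\tag{15}$$
If $D$ is a section of a Borel set, these laws can be chosen to depend on the section parameter in a Borel way.

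**Proof.** Expectations in this proof are under $p_s^{\otimes l}$. Let $m_j(y_1,\dots,y_j)$ be obtained from $I_D$ by integrating out the last $l-j$ coordinates. Put $\Psi_j=E\psi(m_j)$. Then $\Psi_0=\psi(m)$, and $\Psi_l=0$ because $m_l=I_D$. Set
$$R_j=\sqrt{R_*^2+\beta(l-j)},\qquad a_j^2=R_{j-1}/\kappa',$$
$$f_j=m_j(y_1,\dots,y_{j-1},\cdot),\qquad \Gamma_j=E\gamma_{a_j}(f_j).$$
By (8), we can choose $R_*$ so large that all $a_j\ge a_0$ and
$$1-\frac{\Lambda\kappa'}R-Ce^{-(1-\kappa/\kappa')R}\ge e^{-\beta/(2R)}\qquad(R\ge R_*).\tag{16}$$

Suppose that $\Gamma_j<\Psi_0e^{-R_0}$ for all $j$, so that in particular $\Psi_0>0$. We claim that $\Psi_j\ge\Psi_0e^{R_j-R_0}$. This is true for $j=0$. If it is true for $j-1$, Lemma 4 gives
$$\Psi_j\ge\Psi_0e^{R_{j-1}-R_0}\Big(1-\frac{\Lambda\kappa'}{R_{j-1}}-Ce^{-(1-\kappa/\kappa')R_{j-1}}\Big)\ge\Psi_0e^{R_j-R_0}.$$
The last step uses (16) and $R_{j-1}-R_j\ge\beta/(2R_{j-1})$. The claim for $j=l$ contradicts $\Psi_l=0$.

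Let $j$ therefore be the first index with $\Gamma_j\ge\Psi_0e^{-R_0}$. Use the density $p_s$ in every coordinate other than $j$. In coordinate $j$, use the first density in (12) that maximizes $\int f_jq$ to define $\overline P$, and the first that minimizes it to define $\underline P$. Then $\underline P(D)\le m\le\overline P(D)$, and the difference is $\Gamma_j$. Since $R_0\le R_*+\sqrt{\beta l}$, (15) follows from (10).

The construction involves only integration, signs and choices from finite lists, so it preserves Borel dependence on a parameter. ∎

**Theorem 1.** Let $1<\rho<\infty$ and $\beta>1/(8\rho^2)$. There is $c=c(\beta,\rho)>0$ such that, if $l\ge1$ is an integer and
$$0<d/\overline\sigma\le c\,l^{-1}e^{-\sqrt{\beta l}},\tag{17}$$
then for every $n\ge1$,
$$P_n^*\ge Q\big(d\sqrt{(n-l)^+}/\overline\sigma\big).$$
In particular, $P_n^*=1/2$ for $n\le l$.

**Proof.** Put $\eta=2e^{-R_*-\sqrt{\beta l}}$. For small $c$, condition (17) implies $d\le d_0$ and $e^{10ld}\le1+\eta$. We first show that every Borel $D\subset\mathbb R^l$ admits output laws $P_A$ and $P_B$, for the inputs $x_A$ and $x_B$, with
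$$P_A(D)\le P_B(D).\tag{18}$$

*Case 1: $m\le\frac12$.* Lemma 5 gives $\overline P(D)\ge(1+\eta)\underline P(D)$. By Lemma 2, choose $P_A\le e^{5ld}\underline P$ and $P_B\ge e^{-5ld}\overline P$. Then (18) holds.

*Case 2: $m>\frac12$.* Lemma 5 gives $\underline P(D^c)\ge(1+\eta)\overline P(D^c)$. Choose $P_A\ge e^{-5ld}\underline P$ and $P_B\le e^{5ld}\overline P$. Then $P_A(D^c)\ge P_B(D^c)$, which is (18).

Condition (17) persists when $l$ decreases, so we may assume $n=k+l$ with $k\ge0$. Let $D\subset\mathbb R^n$ be the region in which $x_A$ is chosen. Let the first $k$ outputs be independent $\mathcal N(\pm d,\rho^2)$ variables, with the sign given by the input.

Given their value $z$, generate the remaining outputs by the laws in (18) for the section $D_z$. Let $w(z)\in[0,1]$ be the right side of (18) for this section. The resulting laws on $\mathbb R^n$ satisfy
$$P_A(D)-P_B(D)\le E_Aw-E_Bw\le1-2Q(d\sqrt k/\rho),$$
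where the last expression is the total variation distance between the two Gaussian laws. The error probability $\frac12(1-P_A(D)+P_B(D))$ is thus at least $Q(d\sqrt k/\rho)$. ∎

### B. A two-stage detector

The first stage computes a soft decision in $[0,1]$. The second stage uses the noise in the remaining observations to round this number to $0$ or $1$ with very small bias. Both stages are nondecreasing in every observation, so (6) handles the mean uncertainty.

The first stage uses the gain $\phi\circ\Phi^{-1}$, familiar from the work of Mertens and Zamir on bounded martingales [14]. Related recursions appear in recent Gaussian-efficient tests and confidence sets [15], [16]. Here we need an error that is small relative to the signal, even when the signal is exponentially weak.

**Lemma 6.** Given $\varepsilon',T>0$, there are $c_1>0$ and $k_0$ with the following property. For each $k\ge k_0$, there is a coordinatewise nondecreasing Borel function $F_k:\mathbb R^k\to[0,1]$ with $F_k(-y)=1-F_k(y)$ such that
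$$EF_k(d+\delta_1,\dots,d+\delta_k)\ge\Phi(\theta)-\varepsilon'\theta$$
for every admissible sequence, whenever $d\ge e^{-c_1k}$ and $\theta:=d\sqrt k/\rho\le T$.

**Proof.** Fix $\eta\in(0,1/4)$. Put $H=\phi\circ\Phi^{-1}$, $J=(H-\eta)^+$ and $K=\{H\ge\eta/2\}$. The function $J$ is Lipschitz, and its support lies in the interior of the compact interval $K\subset(0,1)$. Let $t_j=j/k$ and $k'=\lfloor(1-\eta)k\rfloor$. Define $F_k=S_{k'}$, where
$$S_0=\tfrac12,\qquad S_{j+1}=S_j+\frac{\zeta J(S_j)}{\sqrt{1-t_j}}\,\chi\Big(\frac{y_{j+1}}{\zeta\rho\sqrt k}\Big).\tag{19}$$
Choose $\zeta>0$ so small that $\zeta\operatorname{Lip}(J)\le\sqrt\eta$, and that $\zeta/\sqrt\eta$ is less than the distance from the support of $J$ to $K^c$. Then every $S_j$ lies in $K$, and each update is nondecreasing in $S_j$ and $y_{j+1}$. The symmetry of $F_k$ follows from $J(1-v)=J(v)$.

Now take $y_j=d+\delta_j$. Write $\lambda=J(S_j)/\sqrt{1-t_j}$ and $U=S_{j+1}-S_j$, and let $E_j$ denote expectation given $\mathcal F_j$. For large $k$, (3) shows that clipping $y_{j+1}$ at $\pm\zeta\rho\sqrt k$ changes its conditional mean by at most $\rho e^{-\zeta^2k/8}$. With $c_1=\zeta^2/16$, this is at most $\rho d\,e^{-c_1k}$. Consequently,
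$$E_jU=\frac{\lambda\theta}k+O(\theta k^{-3/2}),\qquad E_jU^2\le\frac{\lambda^2}k+O(k^{-2}),\qquad E_j|U|^3=O(k^{-3/2}).$$

Put $w=\Phi^{-1}(v)+\theta\sqrt{1-t}$ and $W(t,v)=\Phi(w)$. Since
$$W(t,v)-v=\theta\int_0^{\sqrt{1-t}}\phi\big(\Phi^{-1}(v)+\theta r\big)\,dr,\tag{20}$$
all derivatives of $W-v$ of order at most three are $O(\theta)$ on $[0,1-\eta]\times K$. Moreover,
$$W_t=-\frac{\theta\phi(w)}{2\sqrt{1-t}},\qquad W_v=\frac{\phi(w)}{H(v)},\qquad W_{vv}=-\frac{\theta\sqrt{1-t}\,\phi(w)}{H(v)^2}\le0.$$
Taylor's formula at $(t_j,S_j)$ gives
$$\begin{aligned}E_jW(t_{j+1},S_{j+1})-W(t_j,S_j)&\ge\frac1k\Big(W_t+\theta\lambda W_v+\frac{\lambda^2}2W_{vv}\Big)-O(\theta k^{-3/2})\\&=-\frac{\theta\phi(w)}{2k\sqrt{1-t_j}}\Big(1-\frac{J(S_j)}{H(S_j)}\Big)^2-O(\theta k^{-3/2}).\end{aligned}$$
The factor $\phi(w)(1-J/H)^2$ is at most
$$B(\eta)=\sup_{z\in\mathbb R,\ 0\le r\le T}\phi(z+r)\min\{1,\eta/\phi(z)\}^2.$$
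Treating bounded and large $|z|$ separately shows that $B(\eta)\to0$ as $\eta\to0$.

Sum over $j<k'$, using $\sum_j(2k\sqrt{1-t_j})^{-1}\le1$ and $W(0,\frac12)=\Phi(\theta)$. Applying (20) at $t_{k'}$ gives
$$ES_{k'}\ge\Phi(\theta)-\theta\big(B(\eta)+\sqrt{\eta+1/k}+O(k^{-1/2})\big).$$
Choose $\eta$ small and then $k_0$ large. ∎

The second stage uses the multiplicative update of [12, Proposition 4]. That result requires a bounded statistic with mean zero and positive variance under every possible law. By Lemma 1 and (11), no such statistic exists for $\mathcal G$. We clip the noise instead and lower the clipping level over time. This schedule gives the sharp constant.

**Lemma 7.** Let $0<\beta<1/(8\rho^2)$. For all large $l$, there is a Borel function $V_l:[0,1]\times\mathbb R^l\to\{0,1\}$, nondecreasing in every argument, such that
$$|EV_l(v,\delta_1,\dots,\delta_l)-Ev|\le e^{-\sqrt{\beta l}}$$
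for every admissible sequence and every $\mathcal F_0$-measurable $v\in[0,1]$.

**Proof.** Choose $\beta<\beta'<1/(8\rho^2)$. For a large constant $R_*$, put $R_j=\sqrt{R_*^2+\beta'(l-j)}$ and $a_j=\rho\sqrt{2R_{j-1}}$. Define
$$Z_0=v,\qquad Z_j=Z_{j-1}+\min\{Z_{j-1},1-Z_{j-1}\}\,\chi(y_j/a_j),\qquad V_l=I_{\{Z_l>1/2\}}.\tag{21}$$
Each update preserves $[0,1]$ and is nondecreasing in both arguments.

Take $y_j=\delta_j$. Put $\xi_j=\chi(\delta_j/a_j)$ and $A_j=\min\{Z_j,1-Z_j\}$. By (3),
$$|E_{j-1}\xi_j|\le e^{-R_{j-1}},\qquad E_{j-1}\xi_j^2\ge a_j^{-2}-3\rho^4a_j^{-4},\qquad E_{j-1}|\xi_j|^3\le Ca_j^{-3}.$$
We have $A_j\le A_{j-1}(1\pm\xi_j)$, where the sign is determined by $Z_{j-1}$. For $|x|\le1$,
$$\sqrt{1+x}\le1+x/2-x^2/8+|x|^3/16.$$
Therefore
$$E_{j-1}\sqrt{A_j}\le\sqrt{A_{j-1}}\,\exp\Big\{-\frac1{16\rho^2R_{j-1}}+CR_{j-1}^{-3/2}\Big\}\le\sqrt{A_{j-1}}\;e^{R_j-R_{j-1}}.$$
The last inequality holds for large $R_*$, because $R_{j-1}-R_j=\beta'/(R_{j-1}+R_j)$ and $\beta'<1/(8\rho^2)$. Hence $EA_j\le E\sqrt{A_j}\le e^{R_j-R_0}$.

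It follows that each update has bias
$$|E(Z_j-Z_{j-1})|\le e^{-R_{j-1}}EA_{j-1}\le e^{-R_0}.$$
The final rounding satisfies $E|V_l-Z_l|=EA_l\le e^{R_*-R_0}$. The total bias is at most $(l+e^{R_*})e^{-\sqrt{\beta'l}}$, which is below $e^{-\sqrt{\beta l}}$ for large $l$. ∎

**Algorithm 1** (two-stage deterministic detector).

*Input:* the normalized outputs $y_1,\dots,y_n$, and $\varepsilon\in(0,1)$ with $N<(1-\varepsilon)n$.

1. Set $l=\lceil N+\varepsilon n/4\rceil$ and $k=n-l$.
2. Compute $v=F_k(y_1,\dots,y_k)$ by (19).
3. Compute $V_l(v,y_{k+1},\dots,y_n)$ by (21).

*Output:* $x_A$ if the result is $1$, and $x_B$ otherwise.

The parameters of the two recursions are fixed in the next proof.

### C. The optimal error probability

**Theorem 2.** Consider the ADUN channel with equally likely inputs and $0<\underline\sigma<\overline\sigma$, and let $d$ and $N$ be as in (2). For each $\varepsilon\in(0,1)$, there is $n_0=n_0(\varepsilon,\rho)$ such that, for all $n\ge n_0$ and all $d>0$,
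$$Q\Big(\frac d{\overline\sigma}\sqrt{(n-N+\varepsilon n)^+}\Big)\le P_n^*\le Q\Big(\frac d{\overline\sigma}\sqrt{(n-N-\varepsilon n)^+}\Big).\tag{22}$$

**Proof.** *Lower bound.* Choose $\beta>1/(8\rho^2)$ with $8\rho^2\beta(1-\varepsilon/4)<1$, and put $l=\lfloor(1-\varepsilon/4)N\rfloor$. Then $\sqrt{\beta l}\le(1-\eta)L$ for a fixed $\eta>0$, and $l=O(L^2)$. So $l\ge1$ and (17) hold once $L\ge L_0(\varepsilon,\rho)$.

If $L<L_0$, then $N\le\varepsilon n$ for large $n$, and (7) suffices. If $L\ge L_0$, we apply Theorem 1. When $N\le2n$, we have $n-l\le n-N+\varepsilon n$ for large $n$. When $N>2n$, we have $l\ge n$ and $P_n^*=1/2$.

*Upper bound.* Choose $T$ such that $e^{-\theta^2/2}\le Q(\sqrt{1-\varepsilon}\,\theta)$ for all $\theta\ge T$.

*Case 1: $N\ge(1-\varepsilon)n$.* A constant detector suffices.

*Case 2: $d\sqrt n/\rho\ge T$.* Decide by the sign of $\sum_jY_j$. By (3), (6) and the Chernoff bound, the error probability is at most $e^{-nd^2/(2\rho^2)}$. This is at most $Q(d\sqrt{(1-\varepsilon)n}/\rho)$, which suffices.

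*Case 3: neither condition holds.* Use Algorithm 1, with $\varepsilon'=\varepsilon\phi(T)/8$ in Lemma 6 and $\beta=(8\rho^2(1+\varepsilon/4))^{-1}$ in Lemma 7. For large $n$, we have $d=\rho e^{-L}$ and
$$k\ge n-N-\varepsilon n/2\ge\varepsilon n/2,\qquad l\ge\max\{\varepsilon n/4,\ (1+\varepsilon/4)N\}.$$
Put $\theta=d\sqrt k/\rho\le T$. Since $L\le\sqrt n$, the condition $d\ge e^{-c_1k}$ holds for large $n$, so both lemmas apply. The bias in Lemma 7 is at most $e^{-\sqrt{\beta l}}\le e^{-L}=\theta/\sqrt k$.

Under $x_A$, monotonicity and (6) show that the output bit is at least
$$V_l\big(F_k(d+\delta_1,\dots,d+\delta_k),\ \delta_{k+1},\dots,\delta_n\big).$$
For large $n$, the probability of a correct decision is therefore at least
$$\Phi(\theta)-(\varepsilon'+k^{-1/2})\theta\ge\Phi(\theta)-\tfrac14\varepsilon\phi(T)\theta\ge\Phi\big((1-\varepsilon/4)\theta\big).$$
Under $x_B$, the output bit is at most the same expression with $-d$ in place of $d$. The same bound follows, because $F_k(-y)=1-F_k(y)$ and $(-\delta_j)$ is admissible. Finally,
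$$(1-\varepsilon/4)^2k\ge k-\varepsilon n/2\ge n-N-\varepsilon n.\qquad∎$$

**Corollary 1.** Fix $\rho\in(1,\infty)$.

1. The least $n$ with $P_n^*<1/2$ is $(1+o(1))\,8\rho^2\ln^2(\overline\sigma/d)$ as $d/\overline\sigma\to0$.
2. If $n\to\infty$ and $d\sqrt n/\overline\sigma\to\theta\in(0,\infty)$, then $P_n^*\to Q(\theta)$.

**Proof.** By (22), $P_n^*=1/2$ for $n_0\le n\le N/(1+\varepsilon)$, and $P_n^*<1/2$ for $n>\max\{n_0,N/(1-\varepsilon)\}$. Since observations can be ignored, $P_n^*$ is nonincreasing in $n$. This proves the first claim. In the second, $N=O(\ln^2n)=o(n)$. ∎

**Remark 3.** The term $N$ matters in (22) only when the error probability is close to $1/2$. At a fixed error level, the theorem shows that the factor $2\overline\sigma/(\overline\sigma+\underline\sigma)$ in (4) can be removed asymptotically by a deterministic detector.

**Remark 4.** As $\rho\downarrow1$, the constant $8\rho^2$ tends to $8$, whereas one observation suffices when $\rho=1$. The low-SNR limit and the limit of vanishing variance uncertainty therefore do not commute.

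**Remark 5.** The wall depends on the non-Gaussian members of $\mathcal G$. If each $\delta_j$ were required to be conditionally Gaussian with variance in $[\underline\sigma^2,\overline\sigma^2]$, comparing $Y_1$ with the midpoint would already beat guessing.

## V. From Deterministic Detection to Randomization and Extraction

A receiver with its own random numbers does not need the second stage of Algorithm 1.

**Theorem 3.** Fix $\rho\in(1,\infty)$.

1. $P_1^{\rm r}<1/2$ for every $d>0$. As $d/\overline\sigma\to0$, uniformly in $n$,
$$\frac12-P_n^{\rm r}\le(1+o(1))\frac{nd}{2\overline\sigma\sqrt{2L}},\tag{23}$$
with asymptotic equality for $n=1$.
2. For each $\varepsilon\in(0,1)$, there is $C=C(\varepsilon,\rho)$ such that $P_n^{\rm r}\le Q\big(d\sqrt{(1-\varepsilon)n}/\overline\sigma\big)$ whenever $d>0$ and $n\ge C(1+L)$.

**Proof.** Take $F(y)=\frac12+\frac12\chi(y/a)$ with $a>d$. By (3) and (6),
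$$\frac12-\overline{P_e}(F)\ge\frac{d-\rho e^{-(a-d)^2/(2\rho^2)}}{2a}.$$
This is positive for large $a$. For small $d$, the choice $a=d+\rho\sqrt{2(L+\ln L)}$ makes it $(1-o(1))d/(2\rho\sqrt{2L})$.

For (23), take the parameters of Lemma 1. For small $d$, define $a\ge1$ by $c_0e^{-\kappa(a+1)^2}=d$, so that $a\sim\sqrt{L/\kappa}$. The function $r(y)=p_\sigma(y-d)-p_\sigma(y+d)$ is odd and is positive for $y>0$. It satisfies $|r|\le d$ and $\int yr(y)\,dy=2d$. Put
$$w=\frac1{2a+1}\int_{-a}^ayr(y)\,dy\le\frac da,\qquad g=rI_{[-a,a]}-w\big(I_{(a,a+1]}-I_{[-a-1,-a)}\big).$$
Then $|g|\le d$ and $\int g=\int yg(y)\,dy=0$. Lemma 1, with $a+1$ in place of $a$, shows that $p_\sigma+g(\cdot-d)\in\mathcal G$.

Thus $p_\sigma(y+d)+g(y)$ is a possible output density under $x_B$, while $p_\sigma(y-d)$ is one under $x_A$. Their total variation distance is
$$w+\int_a^\infty r\le\frac da+2d\,p_\sigma(a-d)=(1+o(1))\,d\sqrt{\kappa/L}.$$
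The distance between their $n$-fold products is at most $n$ times this, and $\frac12-P_n^{\rm r}$ is at most half of that distance. Since $\kappa$ can be taken arbitrarily close to $1/(2\rho^2)$, (23) follows.

For the second claim, choose $T$ and $\varepsilon'$ as in the proof of Theorem 2. If $d\sqrt n/\rho\ge T$, use the sign of the sum. Otherwise use $F_n$ as a randomized detector. For large $C$, the condition $n\ge C(1+L)$ ensures $n\ge k_0$ and $d\ge e^{-c_1n}$. Lemma 6 then gives the bound as in Case 3 of that proof. ∎

When $d\sqrt n/\overline\sigma$ is small, the Gaussian advantage over guessing is asymptotic to $d\sqrt n/(\overline\sigma\sqrt{2\pi})$. By (23), no detector obtains a fixed fraction of it with $n=o(L)$. The number of repetitions required for this is thus of order $L$ with randomization and, by Theorem 2, of order $L^2$ without it.

The same lemmas solve the extraction problem for G-normal noise. Let
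$$b_n=\inf_D\ \sup\ \big|P\big((\delta_1,\dots,\delta_n)\in D\big)-\tfrac12\big|,$$
where $D$ runs over Borel sets and the supremum runs over admissible sequences.

**Theorem 4.** If $0<\underline\sigma<\overline\sigma$, then $b_n>0$ for every $n$, and
$$\lim_{n\to\infty}\frac{\ln(1/b_n)}{\sqrt n}=\frac{\underline\sigma}{2\sqrt2\,\overline\sigma}.$$

**Proof.** Lemma 7 with $v=\frac12$ gives $b_n\le e^{-\sqrt{\beta n}}$ for each $0<\beta<1/(8\rho^2)$ and all large $n$.

Conversely, let $\beta>1/(8\rho^2)$, and apply Lemma 5 to $D$. If $|m-\frac12|\ge\frac14$, the bias is at least $\frac14$. Otherwise, (15) gives two simple laws under which the probabilities of $D$ differ by at least $\frac12e^{-R_*-\sqrt{\beta n}}$. Simple laws are admissible by Lemma 1. Hence $b_n\ge\frac14e^{-R_*-\sqrt{\beta n}}$. ∎

## VI. Numerical Comparison

The table compares the numbers of repetitions needed to beat guessing when $\overline\sigma=2\underline\sigma$. Its entries are evaluations of the formulas above, not simulations. The third column is only the leading term in Corollary 1 and is not a guarantee at finite $d$.

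| $d/\overline\sigma$ | Midpoint threshold on the average, by (5) | Best deterministic detector, leading term $N$ | Randomized detector |
|---|---|---|---|
| $10^{-2}$ | $1.0\times10^{3}$ | $6.8\times10^2$ | 1 |
| $10^{-3}$ | $1.0\times10^{5}$ | $1.5\times10^3$ | 1 |
| $10^{-4}$ | $1.0\times10^{7}$ | $2.7\times10^3$ | 1 |
| $10^{-6}$ | $1.0\times10^{11}$ | $6.1\times10^3$ | 1 |

## VII. Conclusion

We have determined the asymptotic value of repetition for two equally likely symbols on the ADUN channel with $0<\underline\sigma<\overline\sigma$, under the maximum error criterion. For $0<d\le\overline\sigma$, and up to $o(n)$ observations, the best deterministic receiver performs like the optimal receiver for Gaussian noise of variance $\overline\sigma^2$ after losing $8(\overline\sigma/\underline\sigma)^2\ln^2(\overline\sigma/d)$ observations. Algorithm 1 spends those observations on turning a soft decision into a bit, and Theorem 1 shows that no deterministic detector avoids the loss. The second-order term in the number of repetitions, and the corresponding problem for larger constellations, are not settled here.

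## References

[1] W.-X. Lang, G. Yan and Z.-M. Ma, "Theoretical analyses of detectors for additive noise channels with mean-variance uncertainty under nonlinear expectation theory," arXiv:2603.18937, 2026.

[2] S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer, 2019.

[3] L. Denis, M. Hu and S. Peng, "Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths," *Potential Anal.*, vol. 34, pp. 139–161, 2011.

[4] S. Peng and Q. Zhou, "A hypothesis-testing perspective on the G-normal distribution theory," *Statist. Probab. Lett.*, vol. 156, 2020; arXiv:1909.03530.

[5] X. Li, S. Yang and J. Yao, "A robust and p-hacking-proof significance test under variance uncertainty," arXiv:2502.11038, 2025.

[6] J. Fu and W.-X. Lang, "Energy detection for cognitive radio with distributional uncertainty and signal variety under nonlinear expectation theory," arXiv:2603.22659, 2026.

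[7] C. Sun and S. Ji, "A generalized Neyman-Pearson lemma for sublinear expectations," arXiv:1605.05094, 2016.

[8] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[9] R. Tandra and A. Sahai, "SNR walls for signal detection," *IEEE J. Sel. Topics Signal Process.*, vol. 2, pp. 4–17, 2008.

[10] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. Syst. Sci.*, vol. 33, pp. 75–87, 1986.

[11] S. Beigi, O. Etesami and A. Gohari, "Deterministic randomness extraction from generalized and distributed Santha-Vazirani sources," *SIAM J. Comput.*, vol. 46, 2017; arXiv:1412.6641.

[12] S. Beigi, A. Bogdanov, O. Etesami and S. Guo, "Complete classification of generalized Santha-Vazirani sources," arXiv:1709.03053, 2017.

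[13] B. Dupire, "Pricing with a smile," *Risk*, vol. 7, pp. 18–20, 1994.

[14] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel J. Math.*, vol. 27, pp. 252–276, 1977.

[15] D. Martinez-Taboada and A. Ramdas, "Gaussian-efficient testing by betting on the mean of bounded data," arXiv:2608.21694, 2026.

[16] A. Ramdas and D. Martinez-Taboada, "Gaussian-efficient nonasymptotic confidence sets for unbounded means," arXiv:2610.42058, 2026.
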